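# Monotone Randomized Roundings with Cardinality Constraints: Two Objectives versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under independent randomized rounding, the expectation of every non-decreasing function is non-decreasing in the fractional vector. Doerr (STACS 2006) observed that one cardinality constraint destroys this property. We determine for how many functions it can be saved if the rounding may depend on them.

For disjoint cardinality constraints, the answer is two. Any two functions can be kept monotone by a rounding with exact marginals that satisfies the constraints. This is an existence result, and the rounding need not be negatively correlated. In contrast, three functions of $n$ variables can force a single constraint to be violated, on suitable inputs, by $\Omega(\sqrt n)$ with constant probability and by $\Omega(n)$ with positive probability.

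The answer drops to one if negative correlation is required or if the constraints may be nested. For bipartite edge weight rounding it is zero. These results rest on a general characterization of the convex rounding requirements that tolerate one, two or three functions when unconstrained variables may be added.

## 1 Introduction and Results

A randomized rounding turns $x\in[0,1]^n$ into a random $y\in\{0,1\}^n$ with $E(y)=x$. Often $y$ is then evaluated by a non-linear function $f$, such as the value of a selected set or the indicator that a network is connected. We call a non-decreasing $f:\{0,1\}^n\to\mathbb R$ an *objective*. A rounding *respects* $f$ if $x\mapsto E_x(f(y))$ is non-decreasing.

### 1.1 Monotonicity and Hard Constraints

Independent rounding [RT87] respects all objectives, but it does not preserve sums of variables. The dependent roundings of Srinivasan [Sri01], Gandhi et al. [GKPS06] and Doerr [Doe06] round prescribed sums to adjacent integers. Doerr pointed out that such *cardinality constraints* conflict with monotonicity.

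Three variables show why. Suppose that their sum is constrained. For $x=(\frac12,\frac12,1)$, exactly one of $y_1,y_2$ is one. A rounding that respects $y_1y_2$ must therefore also have $y_1y_2=0$ for $x=(\frac12,\frac12,\frac12)$. The same holds for the other two pairs. But at this point two variables are one with probability $\frac12$. So no rounding respects all of $y_1y_2$, $y_1y_3$ and $y_2y_3$.

Usually only a few objectives matter, and they are known before the rounding is designed. We therefore ask: *how many objectives can a dependent rounding be made to respect, and does a little slack in the constraints allow more?*

Item (iii) in Section 7 of [Doe06], stated there without proof, asserts that a single objective can defeat all roundings with one cardinality constraint. We shall see that this is incorrect. With the quantifiers exchanged it is true, by the example above.

### 1.2 Earlier Work

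The positive results we know concern special functions or special sets of inputs. Correa et al. [CGS+24] study inputs with a fixed integral sum. They show that Sampford rounding does not become less likely to select a set when the entries inside it grow and the others shrink. Aziz, Mackenzie and Suzuki [AMS26] prove the corresponding statement for the probability of selecting at least a given number of elements of a set. These results use one rounding for a special class of functions, whereas we allow arbitrary functions and adapt the rounding.

Gölz, Peters and Procaccia [GPP22] round an increasing sequence of vectors monotonically. Their cumulative rounding and Knuth's two-way rounding [Knu95] are the models for our Lemma 7.

### 1.3 Our Contribution

**Two objectives are free.** For disjoint cardinality constraints and any two objectives, some rounding satisfies the constraints and respects both (Theorem 2). More generally, it can preserve all coordinate-wise slope bounds of two arbitrary functions. We claim neither an efficient algorithm nor negative correlation.

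**Three objectives can cost as much as independence.** For one global constraint, there are three objectives that force the worst-case error to have Gaussian-type tails on the scale $\sqrt n$ (Theorem 3). Up to constants, independent rounding achieves the same.

**Further requirements.** One objective can always be respected under disjoint constraints with negative correlation, and under laminar constraints. For bipartite edge weights this is false, but it becomes true if a degree error of 4 is allowed. In each of these settings, two objectives can force a polynomial error (Theorems 4 to 6).

| Requirement | Objectives that can always be respected | Error that one more can force (for some input, with positive probability) |
|---|---|---|
| Disjoint constraints | 2 | $\Omega(n)$ |
| Disjoint constraints, negative correlation | 1 | $\Omega(n^{1/4})$ |
| Laminar constraints | 1 | $\Omega((n/\log n)^{1/4})$ |
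| Bipartite degrees up to error 4 | 1 | $\Omega((n/\log n)^{1/4})$ |

**A general reduction.** Consider any closed convex requirements on the rounding, and allow additional unconstrained variables. Then respecting one objective amounts to rounding *pairs* of inputs monotonically. Respecting two amounts to rounding *sequences* of inputs monotonically. Respecting three is as hard as respecting all (Theorem 1).

## 2 Roundings, Specifications and Walks

Let $[n]=\{1,\dots,n\}$. We write $z\approx r$ if $z\in\{\lfloor r\rfloor,\lceil r\rceil\}$, component-wise for vectors. The expectation of $f$ under a distribution $\mu$ is $\mu(f)$. Cardinality constraints are the rows of a $0,1$ matrix $B$, which we also view as sets. Following [Doe06], we consider three conditions on a random $y\in\{0,1\}^n$.

- **(A1)** $E(y)=x$.
- **(A2)** $By\approx Bx$ with probability one.
- **(A3)** $\Pr(\forall j\in S:y_j=b)\le\prod_{j\in S}\Pr(y_j=b)$ for all $S\subseteq[n]$ and $b\in\{0,1\}$.

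A *rounding* is a family $(\mu_x)_{x\in[0,1]^n}$ of distributions satisfying (A1). The *error* of $y$ is $\|B(y-x)\|_\infty$.

**Definition 1.** *A* specification *$R$ assigns to each $x\in[0,1]^n$ a non-empty compact convex set $R(x)$ of distributions on $\{0,1\}^n$ with mean $x$. An $R$-rounding is a rounding with $\mu_x\in R(x)$ for all $x$. We say that $R$* tolerates $k$ objectives *if any $k$ objectives are respected by a common $R$-rounding.*

Given (A1), the conditions (A2) and (A3) are linear in the distribution, and so is a bound on the error. Whenever they can be satisfied, they define specifications.

We use two classical facts. A family of sets is *laminar* if any two members are disjoint or nested. The union of two laminar families has a totally unimodular incidence matrix [Sch03, Chapter 41]. The integrality of the associated polytope gives the following.

**Lemma 1.** *Let $\mathcal L$ be the union of two laminar families on a finite set $N$, and let $\delta\in\mathbb R^N$. There is a random $\eta\approx\delta$ with $E(\eta)=\delta$ and $\sum_{j\in L}\eta_j\approx\sum_{j\in L}\delta_j$ for all $L\in\mathcal L$.*

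Write $\mu\preceq\mu'$ if $\mu(f)\le\mu'(f)$ for all objectives $f$.

**Lemma 2 (Strassen [Str65]).** *We have $\mu\preceq\mu'$ if and only if there are jointly distributed $y\sim\mu$ and $y'\sim\mu'$ with $y\le y'$.*

If the means are $x$ and $x'$, such a coupling satisfies
$$\Pr(y_j\ne y'_j)=x'_j-x_j. \tag{1}$$
In particular, comparable distributions with the same mean are equal.

**Definition 2.** *A* walk *of length $T\geq 0$ is a sequence $x^0,\dots,x^T\in[0,1]^n$ in which consecutive points are comparable. A* rounding of the walk *in $R$ is a sequence $\mu^t\in R(x^t)$ such that $\mu^s\preceq\mu^t$ whenever $|s-t|=1$ and $x^s\le x^t$.*

A walk may return to a point, and different visits may receive different distributions. Chaining the couplings of Lemma 2 turns a rounding of a walk into random vectors $y^0,\dots,y^T$. By (1), a coordinate of $y^t$ changes only in steps in which that coordinate of $x^t$ changes.

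## 3 Reductions to Pairs and Walks

The *padding* of $R$ by $p\ge0$ variables assigns to $(x,s)\in[0,1]^{n+p}$ all distributions with mean $(x,s)$ whose first $n$ coordinates have a law in $R(x)$. This section proves the following.

**Theorem 1.** *Let $R$ be a specification.*

*(a) $R$ tolerates one objective if and only if every walk of length one has a rounding in $R$.*

*(b) All paddings of $R$ tolerate two objectives if and only if every walk has a rounding in $R$.*

*(c) All paddings of $R$ tolerate three objectives if and only if some $R$-rounding respects all objectives.*

We first prepare two tools for constructing objectives.

**Lemma 3.** *Let the nodes $v$ of a finite directed graph carry points $x^v$. Assume that no choice of $\mu^v\in R(x^v)$ satisfies $\mu^v\preceq\mu^w$ for all arcs $vw$. Then there are objectives $\varphi_{vw}$ with values in $[0,1]$ such that every choice satisfies*
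$$\sum_{vw}\bigl(\mu^w(\varphi_{vw})-\mu^v(\varphi_{vw})\bigr)<0 .$$

*Proof.* The sum is bilinear in $(\mu^v)$ and $(\varphi_{vw})$, which range over compact convex sets. For each $(\mu^v)$, its minimum over $(\varphi_{vw})$ is negative. By compactness, the maximum of these minima is negative. Now apply the minimax theorem. □

The additional variables will serve as switches. An *$R$-rounding with $p$ switches* is a rounding on $n+p$ variables such that, for every input $(x,s)$ with $s\in\{0,1\}^p$, the law $\nu_{x,s}$ of the first $n$ coordinates lies in $R(x)$. Every rounding for a padding of $R$ is of this kind.

**Lemma 4.** *Let $\emptyset\neq P\subseteq\{0,1\}^p$. Let $h_s$, $s\in P$, be objectives on $n$ variables with $h_s\le h_{s'}$ whenever $s\le s'$. Then there is an objective $f$ on $n+p$ variables with $f(\cdot,s)=h_s$ for all $s\in P$.*

*Let an $R$-rounding with switches respect $f$. If $s\le s'$ and $h_s=h_{s'}=\varphi+c$ for a constant $c$, then $\nu_{x,s}(\varphi)\le\nu_{x',s'}(\varphi)$ for all $x\le x'$.*

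*Proof.* Put $f(y,u)=\max\{h_s(y)\mid s\in P,\ s\le u\}$. If there is no such $s$, use the least value taken by any $h_s$. The second claim holds because binary inputs are not changed by a rounding. □

### 3.1 One Objective

*Proof (of Theorem 1(a)).* If a walk of length one has no rounding, Lemma 3 gives an objective that no $R$-rounding respects.

Conversely, fix $f$ and write $\{\mu(f)\mid\mu\in R(x)\}=[m(x),M(x)]$. If $x'\le x$, a rounding of this pair shows $m(x')\le M(x)$. Hence the non-decreasing function $F(x)=\sup_{x'\le x}m(x')$ lies in $[m(x),M(x)]$. Choose $\mu_x\in R(x)$ with $\mu_x(f)=F(x)$. □

### 3.2 Two Objectives

For any $f:\{0,1\}^n\to\mathbb R$, let $a_j(f)$ and $b_j(f)$ be the minimum and maximum of $f(y+e_j)-f(y)$ over all $y$ with $y_j=0$. We say that $F:[0,1]^n\to\mathbb R$ *obeys the slopes of $f$* if
$$a_j(f)\,\delta\le F(x+\delta e_j)-F(x)\le b_j(f)\,\delta$$
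for all $x$, $j$ and $0\le\delta\le1-x_j$. If $f$ is an objective, such an $F$ is non-decreasing.

The next proof rests on the fact that a planar compact convex set contains the center of its bounding box. This idea is known from Lipschitz selections in the plane [Shv02]. The role of walks resembles that of paths in linear systems with two variables per inequality [Sho81].

**Lemma 5.** *Assume that every walk has a rounding in $R$. Then for all $f,g:\{0,1\}^n\to\mathbb R$ there is an $R$-rounding such that $x\mapsto\mu_x(f)$ obeys the slopes of $f$ and $x\mapsto\mu_x(g)$ obeys the slopes of $g$.*

*Proof.* For a walk $W$, let $\operatorname{lo}(W,f)$ and $\operatorname{hi}(W,f)$ be the minimum and maximum of $\mu(f)$, where $\mu$ is the last distribution of a rounding of $W$. Both exist by compactness. With $W$ ranging over all walks ending in $x$, define
$$l_f(x)=\sup_W\operatorname{lo}(W,f),\qquad u_f(x)=\inf_W\operatorname{hi}(W,f),\qquad c_f=\tfrac12(l_f+u_f).$$
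Since $u_f=-l_{-f}$, we have $c_{\alpha f}=\alpha c_f$ for all $\alpha\in\mathbb R$.

*The function $c_f$ obeys the slopes of $f$.* Let $x'=x+\delta e_j$. If $\mu\preceq\mu'$ have means $x$ and $x'$, then (1) gives
$$a_j(f)\delta\le\mu'(f)-\mu(f)\le b_j(f)\delta .$$
Appending $x'$ to the walks ending in $x$ therefore shows $l_f(x')\ge l_f(x)+a_j(f)\delta$. Appending $x$ to the walks ending in $x'$ shows $l_f(x)\ge l_f(x')-b_j(f)\delta$. So $l_f$ obeys the slopes of $f$. The same follows for $u_f=-l_{-f}$, and thus for $c_f$.

*For each $x$, some $\mu\in R(x)$ has $\mu(f)=c_f(x)$ and $\mu(g)=c_g(x)$.* Otherwise, a line strictly separates $(c_f(x),c_g(x))$ from the compact convex set $\{(\mu(f),\mu(g))\mid\mu\in R(x)\}$. After multiplying $f$ and $g$ by suitable reals, we then have an $\varepsilon>0$ with
$$\mu(f)+\mu(g)\le c_f(x)+c_g(x)-\varepsilon\quad\text{for all }\mu\in R(x). \tag{2}$$
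Put $r_f=\frac12(u_f(x)-l_f(x))$, and define $r_g$ likewise. By symmetry, assume $r_f\le r_g$.

Choose a walk $W$ ending in $x$ with $\operatorname{lo}(W,f)>l_f(x)-\varepsilon$. As $\operatorname{hi}(W,g)\ge u_g(x)$, some rounding of $W$ ends in a distribution $\mu$ with $\mu(g)\ge u_g(x)$. Then
$$\mu(f)+\mu(g)>l_f(x)+u_g(x)-\varepsilon=c_f(x)+c_g(x)+(r_g-r_f)-\varepsilon ,$$
which contradicts (2). □

For the converse, a number of switches logarithmic in the length of the walk suffices.

**Lemma 6.** *Assume that some walk of length $T$ has no rounding in $R$, and let $p\ge4\lceil\log_2(T+1)\rceil$. Then there are two objectives on $n+p$ variables such that no $R$-rounding with $p$ switches respects both.*

*Proof.* By repeating points, bring the walk into the form $x^0\le x^1\ge x^2\le\dots\ge x^{2T}$. Draw an arc from each even position to its neighbors. By (1), an arc between equal points forces equal distributions, so Lemma 3 applies. Let $\varphi_t$ be the objective it gives for the arc between $t-1$ and $t$. Put $\varphi_0=\varphi_{2T+1}=0$.

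For $0\le j\le T$, let $z_j$ be the binary representation of $j$ on $\lceil\log_2(T+1)\rceil$ bits, followed by its complement. Put $s^{2j}=(z_j,0)$ for even $j$ and $s^{2j}=(0,z_j)$ for odd $j$. Let $s^{2j+1}$ be the component-wise maximum of $s^{2j}$ and $s^{2j+2}$. Unused switches are zero. The only comparabilities among these vectors are $s^{2j}\le s^{2j+1}\ge s^{2j+2}$.

Wherever the indices exist, prescribe
$$f(\cdot,s^{2j})=f(\cdot,s^{2j+1})=\varphi_{2j+1}-j,\qquad g(\cdot,s^{2j-1})=g(\cdot,s^{2j})=\varphi_{2j}+j .$$
Since all $\varphi_t$ have values in $[0,1]$, both prescriptions satisfy the assumption of Lemma 4. Suppose that a rounding respects the resulting $f$ and $g$, and put $\mu^t=\nu_{x^t,s^t}$. Then every term of the sum in Lemma 3 is non-negative, by $f$ for odd $t$ and by $g$ for even $t$. This is a contradiction. □

*Proof (of Theorem 1(b)).* If every walk has a rounding in $R$, the same holds for each padding: round the additional variables independently. The claim now follows from Lemmas 5 and 6. □

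### 3.3 Three Objectives

With a third objective, one switch position can hold two functions and their sum. This allows us to add up inequalities.

*Proof (of Theorem 1(c)).* A rounding that respects all objectives keeps this property when independently rounded variables are added. This proves one direction.

Assume now that no $R$-rounding respects all objectives. Since $\prod_xR(x)$ is compact, there is a finite set $X$ of inputs that admits no monotone choice of distributions. Apply Lemma 3 to all pairs $x<x'$ in $X$, and put
$$L_x=\sum_{x''<x}\varphi_{x''x},\qquad U_x=\sum_{x'>x}\varphi_{xx'} .$$
After scaling, these functions have values in $[0,1]$, and
$$\sum_{x\in X}\mu_x(L_x-U_x)<0\quad\text{for all choices }\mu_x\in R(x). \tag{3}$$

List $X$ in a linear extension of its order. For each $x$ in turn, create a block of nodes numbered by consecutive integers, and skip one integer between blocks. The block consists of an *in-node* for each pair $x''<x$, in the order of the list, then a *hub*, and then an *out-node* for each pair $x<x'$. Draw arcs $v\to v+1$ inside each block, and from the out-node of each pair to its in-node. Let $s^v$ be the indicator vector of the nodes from which $v$ can be reached, including $v$. Then $s^v\le s^w$ if and only if $w$ can be reached from $v$.

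Each node $v$ receives objectives $\alpha_v,\beta_v,\gamma_v$ with values in $[0,1]$. Inside a block we put $\alpha_{v+1}=\beta_v$, and the first node has $\alpha_v=0$. At an in- or out-node, $\gamma_v$ is the function $\varphi$ of its pair. Moreover:

- at an in-node, $\beta_v=\alpha_v+\gamma_v$;
- at the hub of $x$, where $\alpha_v=L_x$, we put $\beta_v=U_x$ and $\gamma_v=0$;
- at an out-node, $\beta_v=\alpha_v-\gamma_v$.

The last node of a block thus has $\beta_v=0$. For an in-node $v$, let $\kappa_v$ be the number of the matching out-node. For all other nodes let $\kappa_v=v$. Then $\kappa$ strictly increases along each block.

At $s^v$, prescribe $\beta_v+v$ for $f_{v\bmod2}$, prescribe $\alpha_v+v-1$ for the other one of $f_0,f_1$, and prescribe $\gamma_v+\kappa_v$ for $f_2$. All three prescriptions are non-decreasing along every arc, so Lemma 4 extends them to objectives.

Suppose that a rounding respects all three. For $v$ in the block of $x$, write $\nu_v=\nu_{x,s^v}$. By Lemma 4, an arc inside a block gives $\nu_{v+1}(\alpha_{v+1})-\nu_v(\beta_v)\ge0$. An arc $vw$ between blocks gives $\nu_w(\gamma_w)-\nu_v(\gamma_v)\ge0$. In the sum of these inequalities, the terms of every in-node and out-node cancel. The hubs contribute $\sum_x\nu_{\mathrm{hub}(x)}(L_x-U_x)$, which is therefore non-negative. This contradicts (3). □

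## 4 Monotone Roundings with Disjoint Constraints

In this section the rows of $B$ are pairwise disjoint. To apply Lemma 5, we have to round walks. We do so by rounding their increments.

**Lemma 7.** *Every walk has a rounding that satisfies (A1) and (A2).*

*Proof.* By extending and subdividing the walk, we may assume that $x^0=0$ and that step $t$ changes a single coordinate $j_t$, by $\delta_t\in[-1,1]$. The sets
$$\{\tau\le t\mid j_\tau=j\},\qquad j\in[n],\ t\in[T],$$
form a laminar family. Since the rows of $B$ are disjoint, so do the sets
$$\{\tau\le t\mid j_\tau\in S\},\qquad S\text{ a row of }B,\ t\in[T].$$
Round $\delta$ to $\eta$ by Lemma 1, and put $y^t=\sum_{\tau\le t}\eta_\tau e_{j_\tau}$. Then $E(y^t)=x^t$. The first family ensures $y^t\in\{0,1\}^n$, and the second ensures $By^t\approx Bx^t$. Finally, $\eta_t\approx\delta_t$ implies that $\eta_t$ is zero or has the sign of $\delta_t$. □

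Lemmas 5 and 7 give our main positive result.

**Theorem 2.** *Let the rows of $B$ be disjoint, and let $f,g:\{0,1\}^n\to\mathbb R$. There is a rounding satisfying (A1) and (A2) under which the expectations of $f$ and $g$ obey the slopes of $f$ and $g$, respectively. In particular, any two objectives are respected by a common such rounding.*

For three objectives, the example of Section 1.1 only rules out exact constraints. We now show that even a large error does not help. The proof adds up $2^m$ inequalities along a binary tree, which needs only $O(m)$ switches.

**Theorem 3.** *Let $m=\lfloor n/4\rfloor\ge1$, and let $Z_m$ be a sum of $m$ independent uniform signs. There are three objectives on $n$ variables such that every rounding that respects them satisfies*
$$\sup_x\ \Pr\nolimits_x\Bigl(\Bigl|\sum_{j}(y_j-x_j)\Bigr|\ge t\Bigr)\ \ge\ \tfrac12\Pr(Z_m\ge6t)\qquad\text{for all }t\in[m].$$

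*Proof.* All but the first $m$ variables are switches. Let $t\in[m]$, and let $w$ be a binary word of length $|w|\le m$. The vector $s(t,w)$ consists of the unit vector $e_t\in\{0,1\}^m$, then $m$ pairs of bits, and then $n-4m$ zeros. The $i$-th pair is $(w_i,1-w_i)$ for $i\le|w|$ and $(1,1)$ otherwise. Thus $s(t,w)\le s(t',w')$ if and only if $t=t'$ and $w'$ is a prefix of $w$. We may therefore treat each $t$ separately.

Identify a word $w$ of length $m$ with a set $S\subseteq[m]$. Let $h_w(y)$ be the indicator of
$$\sum_{i\in S}(y_i-\tfrac12)>-t .$$
For shorter words put $h_w=\frac12(h_{w0}+h_{w1})$. These are objectives with values in $[0,1]$. Let $H_w=h_w-|w|$.

Color the words with $\mathbb Z_3$ by $c(\emptyset)=0$, $c(w0)=c(w)+1$ and $c(w1)=c(w)+2$. At $s(t,w)$, prescribe
$$f_{c(w)}=H_w,\qquad f_{c(w)+1}=H_{w0},\qquad f_{c(w)+2}=H_{w1}.$$
If $|w|=m$, the last two are replaced by the constant $-m$. Let $v$ be a child of $w$. Then $f_{c(v)}$ equals $H_v$ at both positions. The other two functions are at most $-|v|$ at $s(t,v)$ and at least $-|v|$ at $s(t,w)$. Hence Lemma 4 yields objectives $f_0,f_1,f_2$.

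Let a rounding respect them, and let $\pi$ be the supremum in the theorem. Let $\nu_w$ be the law of the first $m$ coordinates for the input $(\frac12\mathbf 1,s(t,w))$.

Consider a leaf $w=S$. For the smaller input $(\frac12\mathbf 1_S,s(t,w))$, the event $h_w=0$ implies an error of at least $t$. Monotonicity therefore gives $\nu_w(h_w)\ge1-\pi$. For an inner word, Lemma 4 gives
$$\nu_w(h_w)=\tfrac12\bigl(\nu_w(h_{w0})+\nu_w(h_{w1})\bigr)\ge\tfrac12\bigl(\nu_{w0}(h_{w0})+\nu_{w1}(h_{w1})\bigr).$$
By induction, $\nu_\emptyset(1-h_\emptyset)\le\pi$.

On the other hand, fix $y\in\{0,1\}^m$ and put $d=\sum_{i\in[m]}(y_i-\frac12)$. For a uniformly random $S$, the sum $\sum_{i\in S}(y_i-\frac12)$ is distributed as $d/2+Z_m/4$. So $d<t$ implies $1-h_\emptyset(y)\ge\rho$, where $\rho=\Pr(Z_m\le-6t)$. Under $\nu_\emptyset$, we have $d<t$ with probability at least $1-\pi$. Thus $\pi\ge(1-\pi)\rho$, and hence $\pi\ge\rho/2$. □

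In particular, an error of at least $\lfloor n/24\rfloor$ has positive probability for some input. By the central limit theorem, an error of $\Omega(\sqrt n)$ has constant probability for some input. For comparison, independent rounding respects all objectives, and Hoeffding's inequality bounds its error probability by $2\exp(-2t^2/n)$.

The roundings of [Sri01] and [Doe06] for disjoint constraints also satisfy (A3). Insisting on this costs exactly one objective.

**Theorem 4.** *(a) For disjoint constraints, every objective is respected by some rounding satisfying (A1), (A2) and (A3).*

*(b) Let $B=(1\dots1)$ and let $n$ be large. There are two objectives such that every rounding that satisfies (A3) and respects both has error $\Omega(n^{1/4})$ with positive probability for some input.*

*Proof.* (a) By Theorem 1(a), it suffices to round a pair $x\le x'$. Condition (A3) is preserved under independent products, and an unconstrained variable is a constraint of size one. So we may assume $B=(1\dots1)$.

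Join each $j\in[n]$ to three further vertices by edges of weights $x_j$, $x'_j-x_j$ and $1-x'_j$. By [GKPS06], the edge weights of a bipartite graph have an unbiased rounding that rounds each weighted degree to an adjacent integer and satisfies (A3) on the edges at each vertex. Let $y_j$ be the value of the first edge at $j$, and let $1-y'_j$ be that of the third. Exactly one edge at $j$ is chosen, so $y\le y'$. Both vectors satisfy (A1) to (A3).

(b) Arrange $q^2$ variables in a $q\times q$ grid. Let $R$ require (A1), (A3) and error at most $D$ in the global sum, where $D\ge1$. Consider the walk that starts at $0$, raises the variables to $\frac12$ one at a time row by row, and then lowers them to $0$ one at a time column by column.

Suppose that it has a rounding, and let $y$ be the middle vector of the coupled sequence. Every other vector of the sequence agrees with $y$ on the cells that currently have value $\frac12$. Hence each row sum and each column sum of $y-\frac12\mathbf 1$ is a difference of two signed errors, and has absolute value at most $2D$.

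By (A3), distinct variables have non-positive covariance. Also, two cells share at most one of the $2q$ lines $L$. Therefore
$$8qD^2\ \ge\ \sum_L\operatorname{Var}\Bigl(\sum_{j\in L}y_j\Bigr)\ \ge\ \frac{q^2}2+\sum_{i\ne j}\operatorname{Cov}(y_i,y_j)\ =\ \frac{q^2}4+\operatorname{Var}\Bigl(\sum_jy_j\Bigr)\ \ge\ \frac{q^2}4 .$$
So the walk has no rounding if $D<\sqrt{q/32}$. Lemma 6 needs $O(\log q)$ switches, and binary switches do not contribute to the error. We may thus take $q=\Theta(\sqrt n)$. □

## 5 Bipartite Edge Weights

Now let $B$ be the vertex-edge incidence matrix of a bipartite graph with $n$ edges. The lower bounds in this section and the next come from a walk that visits all positions of a balancing game. The quadratic potential used below is standard for such games [Spe77].

**Lemma 8.** *Arrange $q^2$ variables in a $q\times q$ grid. Constrain all column sums, and in addition either all row sums or the total sum. Let $R$ require (A1) and error at most $D$, where $1\le D<\sqrt q/6$. Then some walk of length $2^{O(q^2\log q)}$ has no rounding in $R$.*

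*Proof.* Consider all sequences of distinct cells in which row $i$ is completely listed before any cell of row $i+1$ appears. Ordered by extension, they form a tree with at most $(q^2+1)q^{q^2}$ nodes. A node stands for the vector that is $\frac12$ on the listed cells and $0$ elsewhere. A depth-first traversal of the tree is a walk.

Suppose that this walk has a rounding, and fix an outcome of positive probability of the coupled sequence. A cell that is added along a tree edge keeps its rounded value $y_j$ until the traversal returns along that edge. Label the edge with the sign $2y_j-1$. Along every path from the root, the signs in each constraint then have a sum of absolute value at most $\Delta=2D$.

We choose a path row by row. At the start of a row, order the columns so that their current sums satisfy $d_1\le\dots\le d_q$. List the cells of the row in this order, and let $\varepsilon_1,\dots,\varepsilon_q$ be the labels met. We have $\varepsilon_k=r_k-r_{k-1}$, where $r_k$ is the sum of the current row, or the total sum, after $k$ of these cells. As $|r_k|,|d_k|\le\Delta$,
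$$\Bigl|\sum_kd_k\varepsilon_k\Bigr|=\Bigl|d_qr_q-d_1r_0-\sum_{k<q}r_k(d_{k+1}-d_k)\Bigr|\le4\Delta^2 .$$
Each row therefore increases $\sum_kd_k^2$ by at least $q-8\Delta^2$. After $q$ rows, we get $q\Delta^2\ge q(q-8\Delta^2)$. This means $D\ge\sqrt q/6$, a contradiction. □

**Theorem 5.** *(a) There are a bipartite graph with five edges and an objective that no rounding satisfying (A2) respects.*

*(b) For every bipartite graph, every objective is respected by some rounding whose error is always at most 4.*

*(c) For large $n$, there are a bipartite graph with $n$ edges and two objectives such that every rounding respecting both has error $\Omega((n/\log n)^{1/4})$ with positive probability for some input.*

*Proof.* (a) Take a four-cycle with edges $2,3,4,5$ in this order. Attach a pendant edge $1$ to the common vertex of edges $2$ and $5$. For $x=(\frac12,\frac12,\frac12,0,0)$, condition (A2) forces $y_1+y_2=y_2+y_3=1$, so $y_1=y_3$. For $x'=(\frac12,1,\frac12,\frac12,\frac12)$, it forces $y_1+y_5=y_5+y_4=y_4+y_3=1$, so $y_1\ne y_3$. Thus $E(y_1y_3)$ falls from $\frac12$ to $0$, although $x\le x'$.

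(b) By Theorem 1(a), it suffices to round a pair $x\le x'$. We use the method of Beck and Fiala [BF81]. Give each edge the triple $(x_e,\,x'_e-x_e,\,1-x'_e)$. Each vertex has two constraints, one on the first and one on the third entries of its edges. Call a constraint *active* if it contains at least five non-integral entries.

Suppose that $k\ge1$ triples are non-integral. The changes that fix all integral entries and the sum of each triple form a space of dimension at least $k$. At most $4k/5$ constraints are active, so some non-zero such change preserves all of them. Move forwards or backwards along it until a further entry becomes integral, with probabilities that make the expected change zero. Repeat until all entries are integral.

A constraint changes only after it has become inactive, and then by at most 4. Let $y_e$ be the first entry of the final triple and $1-y'_e$ the third. Then $y\le y'$, as required.

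(c) Apply Lemmas 8 and 6 to $K_{q,q}$. The $O(q^2\log q)$ switches are isolated edges, so we may take $q=\Theta(\sqrt{n/\log n})$. □

## 6 Laminar Constraints

Disjointness cannot be weakened to laminarity in Theorem 2. It is enough to add the total of the constrained variables as one more constraint.

**Theorem 6.** *(a) If the rows of $B$ form a laminar family, every objective is respected by some rounding satisfying (A1) and (A2).*

*(b) For large $n$, there are two objectives and a laminar family on $n$ variables, consisting of disjoint sets and their union, such that every rounding respecting both objectives has error $\Omega((n/\log n)^{1/4})$ with positive probability for some input.*

*Proof.* (a) Let $x\le x'$. Apply Lemma 1 to the vector $(x,\mathbf 1-x')$ on two copies of $[n]$. The first laminar family consists of the rows of $B$ on each copy. The second consists of the pairs formed by the two copies of an element. Write the result as $(y,\mathbf 1-y')$. Then $y$ and $y'$ satisfy (A1) and (A2). Since $x_j+1-x'_j\le1$, we have $y_j+1-y'_j\le1$, that is, $y\le y'$. Now use Theorem 1(a).

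(b) Apply Lemma 8 with the column sums and the total sum, and then Lemma 6 with unconstrained switches. □

## 7 Limits of the Results

Our positive results are existence statements. On a finite set $X$ of inputs, the roundings can be found by a linear program of size polynomial in $|X|$ and $2^n$. We do not know an efficient way to sample them in general.

The objectives in the asymptotic lower bounds are constructed for that purpose, so particular larger families of objectives may well be compatible with the constraints. Finally, Theorem 3 is tight up to constants, but we do not claim this for the exponents $\frac14$ in Theorems 4 to 6.
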